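\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}
\DeclareMathOperator{\logit}{logit}

\title{A Simple Proof of Asymptotic Linearity for Differential Variance Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unequal potential outcome variances reveal a heterogeneous treatment effect
whether or not the effect modifiers were recorded. \citet{boileau2025} build
tests on this fact. Their main theorem states that one-step and targeted
estimators of each variance, with or without cross-fitting, are asymptotically
linear. We give a simpler proof under the same five conditions. Each estimator
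is exactly an augmented inverse probability weighted mean of a single outcome,
the squared deviation from the estimated mean. The remainder can then be read
off from one conditional expectation and the decomposition of mean squared error
into variance and squared bias. No asymptotic equivalence between the estimators
is invoked. For the targeted estimators the conditions refer, as is customary, to
the targeted fit. An example shows that the theorem is false if they refer to
the initial fit instead.
\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment that shifts every patient's outcome by the same amount leaves the
variance of the outcome unchanged. Comparing variances across treatment arms is
therefore a way to detect heterogeneity without knowing its source
\citep{cox1984,ding2016}. \citet{boileau2025} carry out this comparison in a
nonparametric model with measured confounding. They propose a one-step estimator
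and a targeted maximum likelihood estimator (TMLE) of each potential outcome
variance, along with cross-fitted versions. Their tests and confidence intervals
rest on their Theorem~4, the asymptotic linearity of these four estimators.

The original proof works with the first two raw moments of the outcome. It takes
its remainder from a term-by-term bias expansion in the proof of their double
robustness theorem. The TMLEs are reached through a general appeal to asymptotic
equivalence, and cross-fitting is treated by analogy. The other familiar route is
to prove asymptotic linearity for each raw moment and apply the delta method.
That route gives a weaker theorem, since it needs regularity conditions for each
moment, and Theorem~4 imposes them only on one combination of the two.

We work with that combination throughout. All four estimators are augmented
inverse probability weighted (AIPW) means of $(Y-\mu_n)^2$, where $\mu_n$
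estimates the potential outcome's mean. The bias calculation shrinks to two
lines, and the one-step estimator and the TMLE are covered by the same argument.
Cross-fitting changes only the bound on the sampling error, which we supply. The
only results quoted are two textbook facts about empirical processes.

Section~\ref{sec:problem} recalls the estimands. Section~\ref{sec:inference}
defines the estimators and states the results. Section~\ref{sec:discussion}
credits earlier work and sets out the scope of the argument. Proofs are in the
appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Differential Variance Estimands}

Let $W$ be a vector of baseline covariates, $A\in\{0,1\}$ a treatment, and
$Y^{(0)},Y^{(1)}$ continuous potential outcomes with variances $\sigma^2(0)$ and
$\sigma^2(1)$. The absolute and relative differential variances are
\begin{equation*}
  \Psi=\sigma(1)-\sigma(0)
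  \qquad\text{and}\qquad
  \Lambda=\sigma^2(1)/\sigma^2(0)\;.
\end{equation*}
\citet{boileau2025} call the effect \textit{second-moment homogeneous} when
$\E[Y^{(1)}-Y^{(0)}\mid W]$ is constant and $\E\V[Y^{(a)}\mid W]$ is the same in
both arms. In that case neither term of
$\sigma^2(a)=\V\E[Y^{(a)}\mid W]+\E\V[Y^{(a)}\mid W]$ depends on $a$. Hence, as
they observe, $\Psi\neq0$ or $\Lambda\neq1$ rules out homogeneity.

\subsection{Causal Identifiability Conditions}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with empirical
distribution $P_n$. Write $Pf=\int f\,dP$ and $\norm{f}^2=P_0f^2$. Estimated
quantities are held fixed in these integrals. Fix an arm $a$, drop it from the
notation, and put
\begin{equation*}
  \pi_0(W)=P_0(A=a\mid W),\quad
  \bar Q_0^d(W)=\E[Y^d\mid W,A=a],\quad
  \mu_0=P_0\bar Q_0^1,\quad
  \sigma_0^2=P_0\bar Q_0^2-\mu_0^2\;.
\end{equation*}
The superscript $d\in\{1,2\}$ on $\bar Q$ is an index. Under consistency,
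conditional exchangeability, and positivity,
$\bar Q_0^d(W)=\E[(Y^{(a)})^d\mid W]$, and so $\sigma_0^2=\sigma^2(a)$. The rest
of the article concerns the observed-data parameter $\sigma_0^2$.

\section{Inference in a Nonparametric Model}\label{sec:inference}

\subsection{Rewriting the Efficient Influence Function}

A \textit{fit} $\hat P_n$ consists of estimates $\pi_n$, $\bar Q_n^1$,
$\bar Q_n^2$, and $\mu_n$, with the two regressions $P_0$-integrable. The
conditional mean of $(Y-\mu_n)^2$ given $W$ and $A=a$, and its fitted
counterpart, are
\begin{equation*}
  s_n=\bar Q_0^2-2\mu_n\bar Q_0^1+\mu_n^2
  \qquad\text{and}\qquad
  r_n=\bar Q_n^2-2\mu_n\bar Q_n^1+\mu_n^2\;.
\end{equation*}
With $H_n=I(A=a)/\pi_n(W)$, the AIPW transform of $(Y-\mu_n)^2$ is
\begin{equation}\label{eq:phi}
  \phi_n=H_n\left\{(Y-\mu_n)^2-r_n\right\}+r_n\;.
\end{equation}
Let $\phi_0$ be the same function formed from the true values. Set
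$D_0=\phi_0-\sigma_0^2$ and $D_n=\phi_n-\sigma^2(\hat P_n)$, where the number
$\sigma^2(\hat P_n)$ is the plug-in estimate. Expanding the square gives
\begin{equation}\label{eq:raw}
  \phi_n=\psi_2-2\mu_n\psi_1+\mu_n^2,
  \qquad \psi_d=H_n(Y^d-\bar Q_n^d)+\bar Q_n^d\;.
\end{equation}
Thus $D_0$ and $D_n$ are the efficient influence function
$D^{\sigma^2(a)}$ of \citet{boileau2025}, evaluated at $P_0$ and $\hat P_n$.

We keep the standing assumptions of their analysis: $P_0Y^4<\infty$,
$\norm{D_0}<\infty$, and $\pi_n\geq c$ for a constant $c>0$. The last of these
is imposed in their proof.

\begin{proposition}\label{prop:bias}
  For every fit,
  \begin{equation}\label{eq:bias}
    P_0\phi_n-\sigma_0^2
    =P_0\left[\frac{\pi_0-\pi_n}{\pi_n}\,(s_n-r_n)\right]+(\mu_n-\mu_0)^2\;.
  \end{equation}
  Moreover, $P_0D_0=0$.
\end{proposition}

\subsection{Estimators of the Potential Outcome Variances}

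The one-step estimator is
$\sigma^2_{\text{OS}}=P_n(\psi_2-2\mu_n\psi_1)+\mu_n^2$.

For the TMLE, let $[l,u]$ be the sample range of the outcome and
$\tilde Y=(Y-l)/(u-l)$. Let $q_d(W)\in(0,1)$ be an initial estimate of
$\E[\tilde Y^d\mid W,A=a]$. The logistic submodel, evaluated at $A=a$, and the
score equation for its maximum likelihood coefficient $\eta_d$ are
\begin{equation}\label{eq:score}
  q_{d,\eta}=\logit^{-1}\left(\logit q_d+\eta/\pi_n\right),
  \qquad
  P_n\left[H_n(\tilde Y^d-q_{d,\eta_d})\right]=0\;.
\end{equation}
In the original units, the tilted regressions are
\begin{equation*}
  \bar Q_n^{1\star}=l+(u-l)q_{1,\eta_1},\qquad
  \bar Q_n^{2\star}=l^2+2l(u-l)q_{1,\eta_1}+(u-l)^2q_{2,\eta_2}\;.
\end{equation*}
The \textit{targeted fit} consists of $\pi_n$, these regressions, and
$\mu_n^\star=P_n\bar Q_n^{1\star}$. The TMLE is
\begin{equation*}
  \sigma^2_{\text{TMLE}}
  =(u-l)^2\left\{P_nq_{2,\eta_2}-(P_nq_{1,\eta_1})^2\right\}
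  =P_n\bar Q_n^{2\star}-(\mu_n^\star)^2\;.
\end{equation*}

\citet{boileau2025} do not write out their cross-fitted estimators, so we use the
standard constructions \citep{zheng2011,chernozhukov2018,levy2018}. Split the
indices, independently of the data, into a fixed number of folds. Fold $k$ has
empirical distribution $P_{n,k}$ and holds a share $w_k$ of the sample, bounded
away from zero. Its propensity score and initial regressions are trained on the
other folds. The estimator $\sigma^2_{\text{CFOS}}$ is the $w_k$-weighted average
of the folds' one-step estimators, in which $\mu_n$ may depend on the whole
sample. The estimator $\sigma^2_{\text{CFTMLE}}$ is either the weighted average
of the folds' TMLEs or the single TMLE computed from the pooled held-out
predictions. For this estimator we fix $[l,u]$ in advance, so that the rescaling
does not involve the held-out fold. The proof does not need $[l,u]$ to contain
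every outcome. Appendix~\ref{app:variants} treats two further variants.

\begin{proposition}\label{prop:average}
  Form $\phi_n$ from the initial fit for the one-step estimators and from the
  targeted fit for the TMLEs. Then $\sigma^2_{\text{OS}}$ and
  $\sigma^2_{\text{TMLE}}$ each equal $P_n\phi_n$. Their cross-fitted versions
  each equal $\sum_kw_kP_{n,k}\phi_{n,k}$, where $\phi_{n,k}$ is formed from the
  fit for fold $k$.
\end{proposition}

\subsection{Asymptotic Properties of the Estimators}

The following is Theorem~4 of \citet{boileau2025}. In either arm,
$\norm{\pi_n-\pi_0}$ equals the error of their propensity score estimator $g_n$.

\begin{theorem}\label{thm:main}
  \textbf{Asymptotic Linearity:} Let $\hat\sigma^2$ be $\sigma^2_{\text{OS}}$ or
  $\sigma^2_{\text{TMLE}}$, and suppose that its fit in
  Proposition~\ref{prop:average} satisfies
  \begin{enumerate}
    \item $D_n$ lies in a fixed $P_0$-Donsker class with probability tending to
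          one,
    \item $\norm{D_n-D_0}=o_P(1)$,
    \item $\norm{\pi_n-\pi_0}\norm{\bar Q_n^1-\bar Q_0^1}=o_P(n^{-1/2})$,
    \item $\norm{\pi_n-\pi_0}\norm{\bar Q_n^2-\bar Q_0^2}=o_P(n^{-1/2})$, and
    \item $|\mu_n-\mu_0|=o_P(n^{-1/4})$.
  \end{enumerate}
  Then
  \begin{equation}\label{eq:linear}
    \hat\sigma^2-\sigma_0^2=P_nD_0+o_P(n^{-1/2})\;.
  \end{equation}
  For $\sigma^2_{\text{CFOS}}$ and $\sigma^2_{\text{CFTMLE}}$,
  \eqref{eq:linear} holds as soon as each fold's fit satisfies conditions 2--5.
\end{theorem}

Neither regression has to be consistent. For example, take $\pi_n=\pi_0$ and
$\mu_n=\mu_0$, and add $h$ to $\bar Q_0^1$ and $2\mu_0h$ to $\bar Q_0^2$, where
$h(W)$ is bounded with mean zero. Then $\phi_n=\phi_0$ and all five conditions
hold, although the analogue of condition~2 for the separate moments fails.

The original statement uses the one symbol $\hat P_n$ for all four estimators.
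Imposing the conditions for a TMLE on its targeted fit is the usual convention
\citep[see, for example,][]{levy2021}. Here it is also unavoidable.

\begin{proposition}\label{prop:initial}
  There are a distribution $P_0$ and an initial fit satisfying conditions 1--5
  for which neither $\sigma^2_{\text{TMLE}}$ nor $\sigma^2_{\text{CFTMLE}}$
  satisfies \eqref{eq:linear}.
\end{proposition}

\subsection{Differential Variance Inference}

Suppose that \eqref{eq:linear} holds in both arms, with influence functions
$D_0^{(0)}$ and $D_0^{(1)}$, and that both variances are positive. By the delta
method, the resulting estimators of $\Psi$ and $\Lambda$ are asymptotically
linear with influence functions
\begin{equation*}
  \frac{D_0^{(1)}}{2\sigma(1)}-\frac{D_0^{(0)}}{2\sigma(0)}
  \qquad\text{and}\qquad
  \frac{D_0^{(1)}-\Lambda D_0^{(0)}}{\sigma^2(0)}\;.
\end{equation*}
The central limit theorem then gives the normal limits used in the tests of
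\citet{boileau2025}.

\section{Discussion}\label{sec:discussion}

The theorem and the estimators are due to \citet{boileau2025}, and the ideas in
our proof also have precedents. The product form of the AIPW bias is classical;
the estimator goes back to \citet{robins1994}, and \citet{kennedy2022} reviews the
split into sampling error and bias that both proofs use. Closest in viewpoint,
\citet[Section~6.2]{wang2020} estimate a potential outcome variance by applying
estimators of a mean to squared deviations from an estimated mean. That a TMLE
solves the AIPW equation at its targeted fit is the principle behind the method
\citep{vanderlaan2006}. Our bound for the cross-fitted one-step estimator is a
finite-dimensional form of the conditional Chebyshev argument in
\citet[Lemma~2]{kennedy2020}. That tilting generates a small class of functions,
given the training data, is the idea of \citet{zheng2011}; see also
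\citet{levy2018}. A first-order comparison of TMLE and AIPW, like the one behind
Proposition~\ref{prop:initial}, appears in \citet[Section~4.3]{yadlowsky2022}.

Our contribution is to notice that the four estimators, although built from raw
moments, have the exact form \eqref{eq:phi}, and to organize the proof around
it. The two terms of the remainder then need no expansion: one is the ordinary
AIPW bias, and the other is the cost of centering a variance at the wrong point.

One limitation concerns the definition of the cross-fitted TMLE. We cover a fixed
rescaling interval for any outcome, and the sample range for a bounded outcome.
We do not cover a cross-fitted TMLE that rescales an unbounded outcome by a
data-dependent range. The other three estimators, including the TMLE with its
sample-range rescaling, carry no such restriction.

\begin{thebibliography}{99}

\bibitem[Boileau et~al.(2025)]{boileau2025}
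P.~A. Boileau, H.~Zaki, G.~Lileikyte, N.~Nielsen, P.~R. Lawler, and M.~E.
Schnitzer. Assumption-lean differential variance inference for heterogeneous
treatment effect detection. arXiv:2512.03254, 2025.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and
J.~Robins. Double/debiased machine learning for treatment and structural
parameters. \emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Cox(1984)]{cox1984}
D.~R. Cox. Interaction. \emph{International Statistical Review}, 52(1):1--24,
1984.

\bibitem[Ding et~al.(2016)]{ding2016}
P.~Ding, A.~Feller, and L.~Miratrix. Randomization inference for treatment effect
variation. \emph{Journal of the Royal Statistical Society, Series B},
78(3):655--671, 2016.

\bibitem[Kennedy(2022)]{kennedy2022}
E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: a
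review. arXiv:2203.06469, 2022.

\bibitem[Kennedy et~al.(2020)]{kennedy2020}
E.~H. Kennedy, S.~Balakrishnan, and M.~G'Sell. Sharp instruments for classifying
compliers and generalizing causal effects. \emph{The Annals of Statistics},
48(4):2008--2030, 2020.

\bibitem[Levy(2018)]{levy2018}
J.~Levy. An easy implementation of CV-TMLE. arXiv:1811.04573, 2018.

\bibitem[Levy et~al.(2021)]{levy2021}
J.~Levy, M.~van~der Laan, A.~Hubbard, and R.~Pirracchio. A fundamental measure of
treatment effect heterogeneity. \emph{Journal of Causal Inference},
9(1):83--108, 2021.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients
when some regressors are not always observed. \emph{Journal of the American
Statistical Association}, 89(427):846--866, 1994.

\bibitem[van~der Laan and Rubin(2006)]{vanderlaan2006}
M.~J. van~der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{The
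International Journal of Biostatistics}, 2(1), 2006.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Wang and Shah(2020)]{wang2020}
Y.~Wang and R.~D. Shah. Debiased inverse propensity score weighting for
estimation of average treatment effects with high-dimensional confounders.
arXiv:2011.08661, 2020.

\bibitem[Yadlowsky(2022)]{yadlowsky2022}
S.~Yadlowsky. Explaining practical differences between treatment effect
estimators with high dimensional asymptotics. arXiv:2203.12538, 2022.

\bibitem[Zheng and van~der Laan(2011)]{zheng2011}
W.~Zheng and M.~J. van~der Laan. Cross-validated targeted minimum-loss-based
estimation. In \emph{Targeted Learning}, pages 459--474. Springer, 2011.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proposition~\ref{prop:bias}}

\begin{proof}
  Conditioning on $W$ in \eqref{eq:phi}, with the fit held fixed, gives
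  \begin{equation*}
    \E[\phi_n\mid W]=\frac{\pi_0}{\pi_n}(s_n-r_n)+r_n
    =\frac{\pi_0-\pi_n}{\pi_n}(s_n-r_n)+s_n\;.
  \end{equation*}
  Now integrate and use $P_0s_n=\sigma_0^2+(\mu_n-\mu_0)^2$. At the true values,
  the same calculation gives $P_0\phi_0=\sigma_0^2$.
\end{proof}

\subsection{Proposition~\ref{prop:average}}

\begin{proof}
  For the one-step estimators this is \eqref{eq:raw}. At the targeted fit,
  $(Y-\mu_n^\star)^2-r_n$ is a linear combination of the two residuals in
  \eqref{eq:score}, so the weighted term of \eqref{eq:phi} averages to zero. Hence
  $P_n\phi_n=P_nr_n=P_n\bar Q_n^{2\star}-(\mu_n^\star)^2$. This calculation
  applies equally to a single fold and to the pooled held-out predictions.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
  Since $P_0D_0=0$ and $\phi_n-D_n$ does not depend on $O$,
  \begin{equation}\label{eq:split}
    P_n\phi_n-\sigma_0^2-P_nD_0=(P_n-P_0)(D_n-D_0)+(P_0\phi_n-\sigma_0^2)\;.
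  \end{equation}
  By \eqref{eq:bias} and the Cauchy--Schwarz inequality,
  \begin{equation*}
    |P_0\phi_n-\sigma_0^2|\leq
    c^{-1}\norm{\pi_n-\pi_0}
    \left(\norm{\bar Q_n^2-\bar Q_0^2}+2|\mu_n|\,\norm{\bar Q_n^1-\bar Q_0^1}\right)
    +(\mu_n-\mu_0)^2\;,
  \end{equation*}
  which is $o_P(n^{-1/2})$ by conditions 3--5. For the other term, recall that
  $(P_n-P_0)(f_n-f)=o_P(n^{-1/2})$ whenever $f\in L_2(P_0)$,
  $\norm{f_n-f}=o_P(1)$, and $f_n$ lies in a fixed Donsker class with probability
  tending to one \citep[Lemma~19.24]{vandervaart1998}. Conditions 1 and 2 are
  these hypotheses. By Proposition~\ref{prop:average}, the theorem is proved for
  $\sigma^2_{\text{OS}}$ and $\sigma^2_{\text{TMLE}}$.

  For the cross-fitted estimators, apply \eqref{eq:split} in each fold and
  average. The bound on the last term is unchanged. Fix a fold $k$ of size $m$,
  let $D_n$ refer to its fit, and put $\mathbb{G}=\sqrt m\,(P_{n,k}-P_0)$. It
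  remains to deduce from condition~2 that
  \begin{equation}\label{eq:fold}
    \mathbb{G}(D_n-D_0)=o_P(1)\;.
  \end{equation}
  Expectations below are conditional on the training folds, and their bounds do
  not depend on the training data.

  \medskip\noindent\textit{Cross-fitted one-step estimator.}
  The square-integrable linear combinations of $1$, $\psi_1$, $\psi_2$, and $D_0$
  form a subspace of $L_2(P_0)$ that is determined by the training folds. By
  \eqref{eq:raw} and condition~2, it contains $D_n-D_0$ with probability tending
  to one. Expanding in an orthonormal basis $(e_j)$, which has at most four
  elements, gives
  \begin{equation*}
    |\mathbb{G}(D_n-D_0)|^2\leq\norm{D_n-D_0}^2\sum_j(\mathbb{G}e_j)^2,
    \qquad \E\sum_j(\mathbb{G}e_j)^2\leq4\;.
  \end{equation*}
  (In finite dimension, one null set serves for all the expansions.) Markov's
  inequality gives \eqref{eq:fold}.

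  \medskip\noindent\textit{Cross-fitted TMLE.}
  With $t=(\mu_n^\star-l)/(u-l)\in[0,1]$ and some $b\in[-2,2]$,
  \begin{equation}\label{eq:class}
    D_n-D_0=(u-l)^2\left\{H_n(\tilde Y^2-2t\tilde Y)
    +(1-H_n)(q_{2,\eta_2}-2tq_{1,\eta_1})+b\right\}-D_0\;.
  \end{equation}
  Let $\mathcal{F}$ be the class obtained by varying $t$, $b$, $\eta_1$, and
  $\eta_2$. It is determined by the training folds and has the square-integrable
  envelope $F=C(1+Y^2)+|D_0|$. Here $C$ denotes a large constant that depends on
  neither $n$ nor the training data.

  The functions $q_{d,\eta}$ increase pointwise and continuously from $0$ to $1$
  with $\eta$. For $0<\varepsilon\leq1$, cut the $\eta_d$-axis wherever
  $P_0q_{d,\eta}$ is a multiple of $\varepsilon^2$. The increment of $q_{d,\eta}$
  across one piece lies in $[0,1]$ and has mean at most $\varepsilon^2$, so its
  norm is at most $\varepsilon$. Cut the ranges of $t$ and $b$ in steps of
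  $\varepsilon$. On each of the resulting $O(\varepsilon^{-6})$ cells, the
  pointwise oscillation of \eqref{eq:class} has norm $O(\varepsilon)$. Thus
  $\mathcal{F}$ is covered by at most $N(\varepsilon)=(C/\varepsilon)^6$ brackets
  of $L_2(P_0)$-size $\varepsilon$.

  For any class with envelope $F$ and bracketing numbers bounded by
  $N(\varepsilon)\geq e$, the bracketing maximal inequality
  \citep[Lemma~19.34]{vandervaart1998} states that, up to a universal constant,
  \begin{equation*}
    \E\sup_{f\in\mathcal{F}:\,\norm{f}<\delta}|\mathbb{G}f|
    \lesssim\int_0^\delta\sqrt{\log N(\varepsilon)}\,d\varepsilon
    +\sqrt m\,P_0\left[F\,I\left(F>\delta\sqrt{m/\log N(\delta)}\right)\right].
  \end{equation*}
  For fixed $\delta\in(0,1)$, the last term vanishes as $m\to\infty$ because
  $P_0F^2<\infty$, and $\norm{D_n-D_0}<\delta$ with probability tending to one.
  The integral vanishes as $\delta\to0$. Markov's inequality again gives
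  \eqref{eq:fold}.
\end{proof}

\subsection{Proposition~\ref{prop:initial}}

\begin{proof}
  Take $a=1$, $W$ uniform on $(0,1/2)$, and $\pi_0(W)=1/4+W$. Let $Y=1/2+\xi W$,
  where $\xi$ is a fair random sign independent of $(W,A)$. Then $Y$ is uniform
  on $(0,1)$ and
  \begin{equation*}
    \bar Q_0^1=1/2,\qquad \bar Q_0^2=1/4+W^2,\qquad
    Y^d-\bar Q_0^d=\xi W\quad(d=1,2)\;.
  \end{equation*}
  Choose the initial fit $\bar Q_n^d=\bar Q_0^d$, $\mu_n=1/2$, and $\pi_n=1/2$.
  Then $\phi_n=\phi_0=W^2$ and $D_n=W^2-P_nW^2$, so conditions 1--5 hold.

  Put $Z_n=P_n(A\xi W)$ and $v_d=\bar Q_0^d(1-\bar Q_0^d)$, and note that
  $\sqrt n\,Z_n$ has a nondegenerate normal limit. Since $l$ and $1-u$ are
  $O_P(n^{-1})$, rescaling changes the outcomes and regressions by $O_P(n^{-1})$.
  Therefore $q_{d,\eta}=\bar Q_0^d+2\eta v_d+O(\eta^2)+O_P(n^{-1})$ uniformly in
  $W$, and \eqref{eq:score} reads
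  \begin{equation*}
    Z_n=2\eta_d\,P_n(Av_d)+O(\eta_d^2)+O_P(n^{-1})\;.
  \end{equation*}
  The score is monotone in $\eta$ and $P_n(Av_d)\to P_0(\pi_0v_d)>0$, so its root
  satisfies $2\eta_d=Z_n/P_0(\pi_0v_d)+o_P(n^{-1/2})$. With
  $\kappa_d=P_0v_d/P_0(\pi_0v_d)$, we obtain
  $P_n\bar Q_n^{d\star}=P_n\bar Q_0^d+\kappa_dZ_n+o_P(n^{-1/2})$, and hence
  \begin{equation*}
    \sigma^2_{\text{TMLE}}-\sigma_0^2
    =P_nD_0+(\kappa_2-\kappa_1)Z_n+o_P(n^{-1/2})\;.
  \end{equation*}
  As $v_1$ is constant, $\kappa_1=2$. Both $\pi_0$ and $v_2$ increase strictly
  with $W$, so they are positively correlated and $\kappa_2<2$. Thus
  \eqref{eq:linear} fails. The initial fit is nonrandom, so the same expansion
  holds within each fold and for the pooled predictions. It therefore holds for
  $\sigma^2_{\text{CFTMLE}}$ as well.
\end{proof}

\subsection{Variants of the Cross-Fitted TMLE}\label{app:variants}

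\noindent\textit{Pooled tilt with fold-specific means.}
\citet{zheng2011} pool the tilt but average the folds' plug-in values, each
computed with its own mean $\mu_{n,k}^\star$. This lowers the pooled estimator by
$\sum_kw_k(\mu_{n,k}^\star-\bar\mu)^2$, where
$\bar\mu=\sum_kw_k\mu_{n,k}^\star$. By condition~5, the difference is
$o_P(n^{-1/2})$. Replacing each $\mu_{n,k}^\star$ by $\bar\mu$ preserves
conditions 3--5 and, by \eqref{eq:class}, condition~2. Hence \eqref{eq:linear}
holds for this variant.

\medskip\noindent\textit{Rescaling a bounded outcome by its sample range.}
In proving \eqref{eq:fold}, condition also on the indices and values of the two
observations that attain $l$ and $u$. The other held-out observations are then
independent draws from $P'=P_0(\,\cdot\mid l<Y<u)$. Since $Y$ is continuous, the
excluded event has probability $p=O_P(n^{-1})$. The bracketing argument applies
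under $P'$, because $l$ and $u$ are bounded and $P'\leq2P_0$ when $p\leq1/2$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
  |(P'-P_0)(D_n-D_0)|\leq\sqrt{p/(1-p)}\,\norm{D_n-D_0}=o_P(n^{-1/2})\;.
\end{equation*}
The two extreme observations contribute at most
$2\{\max_iF(O_i)+P_0F\}/\sqrt m$ to \eqref{eq:fold}, and this is $o_P(1)$ because
$P_0F^2<\infty$. Hence \eqref{eq:linear} holds for this variant too.

\end{document}
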